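# Contrastive Divergence in Exponential Family with Dependent Data: Root-n Convergence without Mixing and a Sharp Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known convergence rates for the contrastive divergence (CD) algorithm in exponential families require independent observations and a mixing sampler that is run for sufficiently many steps. We allow the observations $X_1,\dots,X_n$ to be the states of an unknown Markov chain with invariant law $p_{\theta^*}$. This chain need not be stationary, reversible or ergodic. Under mild regularity and nondegeneracy conditions, if its Dirichlet form dominates that of the sampler up to a constant, then for every number $m\ge1$ of sampling steps the CD iterates satisfy

$$\limsup_{t\to\infty}\Big\|\frac1t\sum_{s=1}^t\theta_s-\theta^*\Big\|=O_p(n^{-1/2}).$$

The domination is automatic for independent data. The underlying bound is non-asymptotic, has Gaussian tails and involves no mixing time. It holds in examples where the maximum likelihood estimate that CD is designed to approximate is inconsistent. For reversible chains we also find the limit distribution. When the data follow the dynamics of the sampler and its operator is positive, the asymptotic covariance is at most $(2m+1)^2/(8m)$ times the information bound for unknown dynamics. This factor is sharp and equals $9/8$ for CD-1.

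**MSC subject classifications:** Primary 62M05, 62F12; secondary 60J22.

**Keywords and phrases:** CD algorithm, exponential family, dependent data, Dirichlet form, convergence rate, efficiency.

## 1. Introduction

Contrastive divergence [1] fits a model whose normalizing constant cannot be computed. It starts a short Markov chain Monte Carlo (MCMC) run at each observation and uses the end points in place of samples from the model. Such models often describe the equilibrium of a system that evolves slowly. Observations of that system are then far from independent, and may never leave one metastable region.

The convergence theory of CD does not cover such data. Wu, Jiang, Jin and Wong [2] proved that the time average of the iterates is consistent if the data are i.i.d., the sampler has a uniform spectral gap and the number $m$ of MCMC steps is large enough. The journal version [3] gives a rate of essentially $n^{-1/3}$. Glaser, Huang and Gretton [4] improved this to $(\log n/n)^{1/2}$ for CD that reuses the data. For one-pass CD they obtained the rate $n^{-1/2}$, and a variance within a factor 4 of the Cramér–Rao bound when $m$ grows like $\log n$. These results also assume i.i.d. data and large $m$. Their proofs treat CD as a perturbation of gradient ascent on $\sum_i\log p_\theta(X_i)$. That approach cannot work for unmixed data, because the maximizer $\hat\theta_n$ of this sum, which we call the MLE as in [2], can itself be far from $\theta^*$.

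Learning without mixing has been studied for other estimators. The methods of [5, 6, 7, 8] recover graphical models from the transitions of a local dynamics. Closest to our setting, Jayakumar, Lokhov, Misra and Vuffray [9] show that pseudo-likelihood recovers a discrete model, up to a bias, from independent samples of a metastable distribution, where maximum likelihood fails. One version of CD-1 is a stochastic gradient method for pseudo-likelihood [10], but in general CD has no objective function [11]. Kessler, Schick and Wefelmeyer [12] found the efficiency bound for a parametric invariant law of an ergodic chain with unknown transitions.

This paper proves that the ordinary CD algorithm, which ignores the order of the observations, converges at the rate $n^{-1/2}$ for Markov data. No spectral gap is needed for either the data or the sampler. Informally, we ask only that the sampler cannot easily cross a barrier that the data cannot cross. Even for i.i.d. data, the result removes the spectral gap, the lower bound on $m$ and the density assumption of [2], and the logarithm in the offline rate of [4] for full-batch CD with bounded statistics. We keep the drift method of [2], but prove a drift towards $\theta^*$ instead of $\hat\theta_n$. The main step splits the mean CD update into a part that contracts for every data set and the divergence of a flow along the moves of the sampler. Such divergences average out at the rate $n^{-1/2}$ whether or not the data mix.

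Section 2 describes the algorithm and Section 3 states the results. Section 4 imposes constraints on the data, which are shown in the Appendix to hold with high probability. Sections 5–7 derive the drift and prove convergence. Section 8 treats the limit distribution and efficiency. Section 9 gives examples on sharpness and on the failure of the MLE.

## 2. CD in Exponential Family

Let $\mathcal X$ be a Borel subset of a Euclidean space and let

$$p_\theta(dx)=e^{\theta\cdot\phi(x)-\Lambda(\theta)}c(dx),\qquad\theta\in\Theta\subset\mathbb R^d,$$

where $\Lambda$ is finite on $\Theta$. The carrier measure $c$ may be discrete or continuous. For each $\theta$, let $K_\theta$ be a Markov kernel that leaves $p_\theta$ invariant, and put $Q_\theta=K_\theta^m$.

Given $\theta_t$, the algorithm draws $Y_{t,i}\sim Q_{\theta_t}(X_i,\cdot)$ independently for $i=1,\dots,n$ and sets

$$\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta\,g_{\rm cd}(\theta_t)\big),\qquad g_{\rm cd}(\theta_t)=\frac1n\sum_{i=1}^n\big[\phi(X_i)-\phi(Y_{t,i})\big].\tag{2.1}$$

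Here $\eta>0$ is a fixed learning rate and $\Pi_\Theta$ is the Euclidean projection. The analysis in [2] takes the iterates to stay in $\Theta$, and the projection is how [3] ensures this. We write $\bar\theta_t=t^{-1}\sum_{s=1}^t\theta_s$.

Throughout, $p_*=p_{\theta^*}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(p_*)$, and $\|\cdot\|$ is the Euclidean norm. We abbreviate

$$u=\theta-\theta^*,\qquad\Delta=\phi(y)-\phi(x),\qquad w=u\cdot\Delta.$$

For a function $F(x,y)$, put

$$\hat E_\theta[F]=\frac1n\sum_{i=1}^n\int F(X_i,y)\,Q_\theta(X_i,dy).$$

The mean of $g_{\rm cd}(\theta)$ given the data is $h_n(\theta)=-\hat E_\theta[\Delta]$. Finally, let

$$\Gamma_\theta(x)=\int\Delta\Delta^T\,Q_\theta(x,dy),\qquad\lambda_n=\inf_{\theta\in\Theta}\lambda_{\min}\Big(\frac1n\sum_{i=1}^n\Gamma_\theta(X_i)\Big).$$

The number $\lambda_n$ measures how much $m$ sampler steps from the data move the sufficient statistic. It does not involve $\theta^*$, and it can be of order one even if the sampler is reducible.

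## 3. Main Result

We label our assumptions (B1)–(B6) to distinguish them from (A1)–(A6) of [2].

**(B1)** For some $D>0$, one of the following holds.

* (a) $\phi(\mathcal X)$ lies in a ball of diameter $D$.
* (b) Each $K_\theta$ is $p_\theta$-reversible, and $\|\Delta\|\le D$ for $Q_\theta(x,\cdot)$-almost every $y$, for all $x$ and $\theta$.

**(B2)** $\Theta$ is convex and compact, has diameter at most $R$, and contains $\theta^*$.

**(B3)** $|K_\theta f(x)-K_{\theta'}f(x)|\le\zeta\|\theta-\theta'\|$ for all $x,\theta,\theta'$ and all measurable $f$ with $|f|\le1$.

**(B4)** $X_1,X_2,\dots$ is a Markov chain whose kernel $P$ leaves $p_*$ invariant. The law of $X_1$ is at most $Mp_*$ for some $M<\infty$.

**(B5)** Let $\mathcal E(f)=\frac12\iint(f(x)-f(y))^2p_*(dx)P(x,dy)$. There is $\kappa\ge1$ such that, for all $\theta\in\Theta$ and all bounded measurable $f$,

$$\frac12\iint(f(x)-f(y))^2\min(1,e^{-w})\,p_*(dx)Q_\theta(x,dy)\le\kappa\,\mathcal E(f).$$

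**(B6)** One of the following holds.

* (i) The stationary chain with kernel $P$ is ergodic, and $\int\Gamma_\theta\,dp_*$ is positive definite for all $\theta\in\Theta$.
* (ii) For $p_*$-almost every $x$, $\Gamma_\theta(x)$ is positive definite for all $\theta\in\Theta$.

Assumption (B5) is a comparison of Dirichlet forms in the sense of [13]. By Lemma 4.3, it holds with $\kappa=2$ for i.i.d. data, for every sampler and every $m$.

The hypotheses of [2, Theorem 3.1] imply all six assumptions. Its (A1), (A2) and (A4) give (B1)(a), (B2) and (B3). Independence gives (B4) and (B5). If (B6)(i) failed, then $K_\theta^m$ would fix $v\cdot\phi$ for some $\theta$ and some $v\neq0$. The spectral gap in (A5) would make $v\cdot\phi$ constant, contrary to (A3).

**Theorem 3.1.** *Assume (B1)–(B5). Let $m\ge1$, $n\ge1$, $0<\eta<4/D^2$ and $\delta\in(0,1)$. Put $\omega=e^{RD}$ under (B1)(a) and $\omega=1$ under (B1)(b), and define*

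$$a=\frac{4-\eta D^2}{2(2+RD)},\qquad\varepsilon_n=C_0\,\omega^2D\sqrt{\frac{\kappa\,[\,d\log(e+RD+Rm\zeta)+\log(M/\delta)\,]}{n}},\qquad r_n=\frac{9\omega\varepsilon_n}{a\lambda_n},$$

*where $C_0\ge1$ is a universal constant and $r_n=\infty$ if $\lambda_n=0$. With probability at least $1-\delta$, the data $\mathbf x$ are such that, for every $\theta_0\in\Theta$,*

$$\mathbb E^{\mathbf x}\|\theta_t-\theta^*\|^2\le(1-\eta a\lambda_n/2)^tR^2+r_n^2\quad\text{for all }t,\tag{3.1}$$

$$\limsup_{t\to\infty}\|\bar\theta_t-\theta^*\|^2\le\limsup_{t\to\infty}\frac1t\sum_{s=1}^t\|\theta_s-\theta^*\|^2\le r_n^2\quad\mathbb P^{\mathbf x}\text{-a.s.}\tag{3.2}$$

*Here $\mathbb P^{\mathbf x}$ and $\mathbb E^{\mathbf x}$ are conditional on the data. If (B6) also holds, then as $n\to\infty$ the error $\limsup_t\|\bar\theta_t-\theta^*\|$ is $O_p(n^{-1/2})$, and it is almost surely $O(\sqrt{\log n/n})$.*

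For reversible samplers the constants depend only on the increments of $\phi$, and only polynomially. For non-reversible samplers our constants are exponential in $RD$.

The second theorem identifies the leading term of the error. Let

$$g_*=\phi-Q_{\theta^*}\phi,\qquad A=\frac12\int\Gamma_{\theta^*}\,dp_*.$$

**Theorem 3.2.** *Assume (B1)(b), (B2)–(B5), (B6)(i) and $0<\eta<4/D^2$. Suppose that $\theta^*$ is interior to $\Theta$ and that the data chain is stationary and reversible.*

*(a) As $n\to\infty$, $n^{-1/2}\sum_ig_*(X_i)$ converges in law to $N(0,V)$ for some matrix $V$, and*

$$\limsup_{t\to\infty}\Big\|\sqrt n\,(\bar\theta_t-\theta^*)-A^{-1}\frac1{\sqrt n}\sum_{i=1}^ng_*(X_i)\Big\|\xrightarrow{p}0.$$

*Thus the asymptotic covariance of CD is $A^{-1}VA^{-1}$.*

*(b) Suppose also that $P$ is positive semidefinite on $L^2(p_*)$. Put $T=(I-P)(I+P)^{-1}$ and $J=(\langle\phi_j,T\phi_k\rangle)_{j,k}$. If $c_1T\preceq I-Q_{\theta^*}\preceq c_2T$ with $0<c_1\le c_2$, then*

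$$J^{-1}\preceq A^{-1}VA^{-1}\preceq\frac{(c_1+c_2)^2}{4c_1c_2}\,J^{-1}.$$

*(c) In particular, if $P=K_{\theta^*}$ is positive semidefinite, then*

$$A^{-1}VA^{-1}\preceq\frac{(2m+1)^2}{8m}\,J^{-1}.$$

*For each $m$, this constant is the best possible.*

The matrix $J^{-1}$ is the information bound for estimators that see the ordered trajectory but do not know the dynamics; see [12] and the remark in Section 8. Random-scan Gibbs samplers and lazy reversible chains are positive semidefinite.

For i.i.d. data, $J$ is the Fisher information. If $K_{\theta^*}$ has norm $\alpha<1$ on centred functions, part (b) then places CD within a factor $1/(1-\alpha^{2m})$ of the Cramér–Rao bound.

## 4. Conditioning on Data Sample

Given the data, $\{\theta_t\}$ is a homogeneous Markov chain. In both cases of (B1) we have $\|\Delta\|\le D$ and $|w|\le RD$, and hence $\lambda_n\le D^2$. In case (a) we translate $\phi$ so that $\|\phi\|\le D/2$. This changes neither the model nor the algorithm. By telescoping, (B3) holds for $Q_\theta$ with constant $m\zeta$.

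In case (a), we require the data to satisfy, for all $\theta\in\Theta$,

$$\big|\hat E_\theta[1-e^{-w}]\big|\le\varepsilon_n\|u\|,\qquad\big\|\hat E_\theta[e^{-w}\phi(y)-\phi(x)]\big\|\le\varepsilon_n.\tag{4.1}$$

In case (b), we require instead that, for all $\theta\in\Theta$,

$$\|G_n(\theta)\|\le\varepsilon_n,\qquad\text{where }G_n(\theta)=\hat E_\theta\Big[\frac{2\Delta}{1+e^w}\Big].\tag{4.2}$$

**Lemma 4.1.** *Assume (B1)–(B5). For a suitable universal $C_0$, constraint (4.1) in case (a), or (4.2) in case (b), holds with probability at least $1-\delta$.*

The proof is in Appendix A. The next two lemmas concern (B6) and (B5).

**Lemma 4.2.** *Under (B1)–(B4) and (B6), $\liminf_n\lambda_n>0$ almost surely.*

*Proof.* The law of the data sequence is at most $M$ times its stationary law, so we may assume stationarity. The matrix $\Gamma_\theta(x)$ is bounded and Lipschitz in $\theta$, uniformly in $x$.

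Under (i), the ergodic theorem applied on finite nets of $\Theta$ shows that $n^{-1}\sum_i\Gamma_\theta(X_i)\to\int\Gamma_\theta\,dp_*$ uniformly in $\theta$. The limit is continuous and positive definite on the compact set $\Theta$.

Under (ii), $\lambda(x)=\min_\theta\lambda_{\min}(\Gamma_\theta(x))$ is positive almost everywhere, and $\lambda_n\ge n^{-1}\sum_i\lambda(X_i)$. By Birkhoff's theorem, this average converges to a conditional expectation of $\lambda(X_1)$, which is almost surely positive. □

**Lemma 4.3.** *Assumption (B5) holds in each of the following cases.*

*(a) If $\mathcal E(f)\ge\gamma\operatorname{Var}_{p_*}f$ for all $f$ and some $\gamma\in(0,1]$, it holds with $\kappa=2/\gamma$. Independent data have $\gamma=1$.*

*(b) If $K_\theta(x,\cdot)\le\delta_x+cP(x,\cdot)$ for all $x$ and $\theta$, it holds with $\kappa=m^2(1+c)^m$.*

*Proof.* (a) The first marginal of $p_*(dx)Q_\theta(x,dy)$ is $p_*$. Also,

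$$e^{-w}p_*(dx)Q_\theta(x,dy)=\frac{dp_*}{dp_\theta}(y)\,p_\theta(dx)Q_\theta(x,dy),$$

and by invariance this measure has second marginal $p_*$. So both marginals of the measure in (B5) are at most $p_*$. Centre $f$ and use $(f(x)-f(y))^2\le2f(x)^2+2f(y)^2$. The left side of (B5) is then at most $2\operatorname{Var}_{p_*}f$.

(b) The kernel $\tilde P=(I+cP)/(1+c)$ preserves $p_*$, and $Q_\theta\le(1+c)^m\tilde P^m$. For a stationary $\tilde P$-chain $\{Z_i\}$, the triangle inequality in $L^2$ gives

$$\mathbb E(f(Z_0)-f(Z_m))^2\le m^2\,\mathbb E(f(Z_0)-f(Z_1))^2\le2m^2\mathcal E(f).\qquad\square$$

## 5. Decomposition of the CD Gradient

The following lemma is deterministic. It takes the place of the comparison between the CD gradient and the likelihood gradient in [2].

**Lemma 5.1.** *Assume (B1), (B2) and $0<\eta<4/D^2$. If the data satisfy the constraint of Lemma 4.1, then for all $\theta\in\Theta$,*

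$$\|u+\eta h_n(\theta)\|^2\le(1-\eta a\lambda_n)\|u\|^2+8\omega\eta\varepsilon_n\|u\|+\eta^2\varepsilon_n^2.\tag{5.1}$$

*Proof. Case (b).* Let $\chi(w)=\tanh(w/2)/w$, with $\chi(0)=1/2$. Then $1/(2+|w|)\le\chi(w)\le1/2$, where the lower bound follows from $e^{|w|}\ge1+|w|$. Multiplying the identity $1=\tanh(w/2)+2/(1+e^w)$ by $\Delta$ and averaging gives

$$h_n(\theta)=-B_n(\theta)u-G_n(\theta),\qquad B_n(\theta)=\hat E_\theta[\chi(w)\Delta\Delta^T].\tag{5.2}$$

The matrix $B=B_n(\theta)$ is symmetric, with eigenvalues between $\lambda_n/(2+RD)$ and $D^2/2$. Hence

$$\|(I-\eta B)u\|^2\le\|u\|^2-\eta\Big(2-\frac{\eta D^2}2\Big)u^TBu\le(1-\eta a\lambda_n)\|u\|^2.$$

Since $\|G_n(\theta)\|\le\varepsilon_n$, inequality (5.1) follows.

*Case (a).* Put

$$\Psi=\hat E_\theta[e^{-w}-1+w],\qquad S=\hat E_\theta[1-e^{-w}],\qquad N=\hat E_\theta\big[\,|1-e^{-w}|\,\big].$$

Then $u\cdot h_n(\theta)=-\Psi-S$, and $|S|\le\varepsilon_n\|u\|$ by (4.1). The elementary bounds

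$$\frac{w^2}{2+|w|}\le e^{-w}-1+w\le e^{|w|},\qquad|1-e^{-w}|\le|w|e^{|w|}$$

give

$$\frac{\lambda_n\|u\|^2}{2+RD}\le\Psi\le\omega,\qquad N\le\omega D\|u\|.\tag{5.3}$$

The usual proof of Pinsker's inequality rests on the bound $3(z-1)^2\le(2z+4)(z\log z-z+1)$ for $z>0$. Taking $z=e^w$ and dividing by $z^2$ gives

$$3(1-e^{-w})^2\le(2+4e^{-w})(e^{-w}-1+w).$$

By the Cauchy–Schwarz inequality, $N^2\le(2-4S/3)\Psi$.

Next, write $\Delta=(1-e^{-w})\phi(y)+[e^{-w}\phi(y)-\phi(x)]$. By (4.1), $\|h_n(\theta)\|\le DN/2+\varepsilon_n$. Therefore

$$\|h_n(\theta)\|^2\le\frac{D^2}4N^2+DN\varepsilon_n+\varepsilon_n^2\le\frac{D^2}2\Psi+\frac43D^2\omega\varepsilon_n\|u\|+\varepsilon_n^2.$$

Expanding the square and using $\eta D^2<4$, we obtain

$$\|u+\eta h_n(\theta)\|^2\le\|u\|^2-\eta\Big(2-\frac{\eta D^2}2\Big)\Psi+\Big(2+\frac{16}3\omega\Big)\eta\varepsilon_n\|u\|+\eta^2\varepsilon_n^2.$$

The lower bound on $\Psi$ in (5.3) now gives (5.1). □

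## 6. Drift Towards the True Parameter

**Lemma 6.1.** *Under the hypotheses of Lemma 5.1, suppose that $\lambda_n>0$. Then $\eta a\lambda_n\le1$. If $\theta_0=\theta$, then*

$$\mathbb E^{\mathbf x}\|\theta_1-\theta^*\|^2\le\mathbb E^{\mathbf x}\|u+\eta g_{\rm cd}(\theta)\|^2\le\|u\|^2-\frac{\eta a\lambda_n}2\big(\|u\|^2-r_n^2\big).\tag{6.1}$$

*Proof.* We have $\eta a\lambda_n\le\eta D^2(4-\eta D^2)/4\le1$. The first inequality in (6.1) holds because the projection is non-expansive and fixes $\theta^*$.

The $n$ MCMC runs are conditionally independent, so

$$\mathbb E^{\mathbf x}\|u+\eta g_{\rm cd}(\theta)\|^2\le\|u+\eta h_n(\theta)\|^2+\eta^2D^2/n.$$

Apply (5.1) together with the bounds

$$\frac{D^2}n\le\varepsilon_n^2,\qquad8\omega\varepsilon_n\|u\|\le\frac{a\lambda_n}2\|u\|^2+\frac{32\omega^2\varepsilon_n^2}{a\lambda_n},\qquad2\eta\varepsilon_n^2\le\frac{2\varepsilon_n^2}{a\lambda_n}.$$

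The expectation is at most $(1-\eta a\lambda_n/2)\|u\|^2+34\eta\omega^2\varepsilon_n^2/(a\lambda_n)$. This proves (6.1), since $68\le9^2$. □

## 7. Convergence of CD Estimator

*Proof of Theorem 3.1.* Fix data that satisfy the constraint of Lemma 4.1 and have $\lambda_n>0$. Iterating (6.1) gives (3.1).

Let $u_s=\theta_s-\theta^*$, and let $\mathcal G_s$ be the history of the algorithm up to time $s$. Summing (6.1) gives

$$\frac{\eta a\lambda_n}2\sum_{s=0}^{t-1}\big(\|u_s\|^2-r_n^2\big)\le R^2+\sum_{s=0}^{t-1}\Big(\|u_{s+1}\|^2-\mathbb E^{\mathbf x}\big[\|u_{s+1}\|^2\mid\mathcal G_s\big]\Big).$$

The last sum is a martingale with bounded increments, so it is almost surely $o(t)$. This proves the second inequality in (3.2). The first is Jensen's inequality.

Under (B6), Lemma 4.2 shows that $r_n=O_p(n^{-1/2})$ for each fixed $\delta$. The almost sure statement follows from the Borel–Cantelli lemma with $\delta=n^{-2}$. □

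**Remark (larger learning rates).** In the i.i.d. setting of [2], the condition imposed there on $(m,\eta)$ may allow $\eta\ge4/D^2$. The rate $n^{-1/2}$ holds for those pairs as well.

In the notation of [2], put $\beta=\sqrt d\,CL\alpha^m$, $\mu=\nabla\Lambda$ and $h=\mathbb Eh_n$. Inequality (5.1) of [2] gives $\|h(\theta)+\mu(\theta)-\mu(\theta^*)\|\le\beta\|u\|$. Hence $\|u+\eta h(\theta)\|\le q\|u\|$, where

$$q^2=1-2\eta(\lambda_{\min}-\beta)+\eta^2(\lambda_{\max}+\beta)^2.$$

Dividing the condition of [2, Theorem 3.1] by $\lambda_{\max}$ shows that $q<1$. The summands of $h_n$ are i.i.d., bounded and Lipschitz in $\theta$. Hoeffding's inequality and the entropy bound (A.4) therefore give $e_n=\sup_\theta\|h_n-h\|=O_p(n^{-1/2})$. Thus

$$\mathbb E^{\mathbf x}\|\theta_1-\theta^*\|^2\le q\|u\|^2+\frac{\eta^2e_n^2}{1-q}+\frac{\eta^2D^2}n,$$

and the martingale argument above applies.

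## 8. Limit Distribution and Efficiency

*Proof of Theorem 3.2(a).* We use the theorem of Kipnis and Varadhan [14]. For a stationary, ergodic, reversible chain, let $g\in L^2(p_*)$ satisfy $|\langle f,g\rangle|\le C\mathcal E(f)^{1/2}$ for all $f$. Then $n^{-1/2}\sum_ig(X_i)$ is asymptotically centred normal, with finite variance $\int\frac{1+\lambda}{1-\lambda}\,\mu_g(d\lambda)$. Here $\mu_g$ is the spectral measure of $g$ for $P$.

For a unit vector $v$, reversibility of $Q_{\theta^*}$ and (B5) give

$$|\langle f,v\cdot g_*\rangle|=\frac12\Big|\iint(f(y)-f(x))\,v\cdot\Delta\;p_*(dx)Q_{\theta^*}(x,dy)\Big|\le D\sqrt{\kappa\,\mathcal E(f)/2}.$$

The Cramér–Wold device now gives the limit $N(0,V)$.

For the expansion, fix $\delta$ and work on the event (4.2). We have $\varepsilon_n=O(n^{-1/2})$ and $r_n=O_p(n^{-1/2})$.

*Step 1: the projection is negligible.* Let $z_s=u_s+\eta g_{\rm cd}(\theta_s)$, and let $\Theta$ contain the ball of radius $R_0>0$ around $\theta^*$. The projection acts only if $\|z_s\|>R_0$, and it moves the point by at most $\|z_s\|$. Hence

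$$\|u_{s+1}-z_s\|\le\|z_s\|^2/R_0.$$

By (6.1), (3.2) and the strong law for bounded martingale differences, $\limsup_tt^{-1}\sum_{s\le t}\|z_s\|^2\le2r_n^2$. Now average the identity

$$u_{s+1}-u_s=\eta h_n(\theta_s)+\eta[g_{\rm cd}(\theta_s)-h_n(\theta_s)]+(u_{s+1}-z_s)$$

over $s$. The left side telescopes, and the middle term on the right is a bounded martingale difference. So

$$\limsup_{t\to\infty}\Big\|\frac1t\sum_{s=1}^th_n(\theta_s)\Big\|\le\frac{2r_n^2}{\eta R_0}.\tag{8.1}$$

*Step 2: linearization.* By (B3) and smoothness of $\chi$, the map $B_n$ is Lipschitz on $\Theta$ with a non-random constant $C_1$ that does not depend on $n$. Lemma A.3 gives

$$\xi_n:=\sup_{\|u\|\le n^{-1/4}}\|G_n(\theta)-G_n(\theta^*)\|=o_p(n^{-1/2}).$$

If $\|u\|>n^{-1/4}$, then $\|G_n(\theta)-G_n(\theta^*)\|\le2\varepsilon_n\le2\sqrt n\,\varepsilon_n\|u\|^2$. Since $h_n(\theta^*)=-G_n(\theta^*)$, identity (5.2) yields, for all $\theta\in\Theta$,

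$$\|h_n(\theta)-h_n(\theta^*)+B_n(\theta^*)u\|\le\xi_n+(C_1+2\sqrt n\,\varepsilon_n)\|u\|^2.$$

Averaging along the iterates and using (3.2) and (8.1), we get

$$\limsup_{t\to\infty}\|B_n(\theta^*)(\bar\theta_t-\theta^*)-h_n(\theta^*)\|\le\xi_n+O_p(1/n).$$

Finally, $h_n(\theta^*)=n^{-1}\sum_ig_*(X_i)$, and $B_n(\theta^*)\to A\succ0$ by the ergodic theorem. By (3.2), replacing $B_n(\theta^*)$ with $A$ costs $o_p(n^{-1/2})$. As $\delta$ was arbitrary, part (a) follows. □

*Proof of Theorem 3.2(b) and (c).* We reduce the claim to the matrix Kantorovich inequality [15], whose short proof we include.

Since $\theta^*$ is interior, $\phi\in L^2(p_*)$. Centre $\phi$ and work in the space of centred functions. On this space $T$ is bounded and positive, and it is injective by ergodicity. So $T^{1/2}$ has dense range. The formula

$$\langle T^{1/2}f,\,ZT^{1/2}f'\rangle=\langle f,(I-Q_{\theta^*})f'\rangle$$

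therefore defines a self-adjoint operator $Z$ with $c_1I\preceq Z\preceq c_2I$ and $I-Q_{\theta^*}=T^{1/2}ZT^{1/2}$.

Put $\psi=T^{1/2}\phi$, so that $g_*=T^{1/2}Z\psi$. The Kipnis–Varadhan variance of $v\cdot g_*$ is $\|T^{-1/2}(v\cdot g_*)\|_2^2$. Also $A_{jk}=\langle\phi_j,(I-Q_{\theta^*})\phi_k\rangle$ by reversibility. Hence

$$J_{jk}=\langle\psi_j,\psi_k\rangle,\qquad A_{jk}=\langle\psi_j,Z\psi_k\rangle,\qquad V_{jk}=\langle Z\psi_j,Z\psi_k\rangle.$$

In particular, $J\succeq A/c_2\succ0$. The Gram matrix of $(\psi,Z\psi)$ is positive semidefinite, so $V\succeq AJ^{-1}A$. This is the lower bound in (b).

For the upper bound, $(Z-c_1I)(c_2I-Z)\succeq0$ gives

$$V\preceq(c_1+c_2)A-c_1c_2J=c_1c_2(2cA-J),\qquad c=\frac{c_1+c_2}{2c_1c_2}.$$

Also, $(cA-J)J^{-1}(cA-J)\succeq0$ gives $2cA-J\preceq c^2AJ^{-1}A$. Together these prove (b).

If $P=K_{\theta^*}$, we may take $c_1=1$ and $c_2=2m$, because for $0\le\lambda<1$,

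$$(1-\lambda^m)\frac{1+\lambda}{1-\lambda}=(1+\lambda)(1+\lambda+\dots+\lambda^{m-1})\in[1,2m].$$

This gives the bound in (c). Its sharpness is shown in Section 9.1. □

**Remark (the meaning of $J$).** The efficiency theory for unknown dynamics is due to [12], under regularity conditions on the chain. For finite $\mathcal X$ the lower bound can be seen directly.

Since $I+P$ is invertible, the implicit function theorem gives a smooth family $f_\theta$ near $\theta^*$ with $f_{\theta^*}=0$ and

$$f_\theta+\log Pe^{f_\theta}=\log(p_\theta/p_*).$$

Its derivative at $\theta^*$ is $\dot f=(I+P)^{-1}\phi$, with $\phi$ centred. The kernel $P(x,y)e^{f_\theta(y)}/Pe^{f_\theta}(x)$ is $p_\theta$-reversible and equals $P$ at $\theta^*$. Its score is $\dot f(y)-P\dot f(x)$, whose covariance has entries $\langle\dot f_j,(I-P^2)\dot f_k\rangle=J_{jk}$. So $J$ is the Fisher information per step of a smooth submodel of reversible chains. By the convolution theorem, no regular estimator has asymptotic covariance below $J^{-1}$.

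## 9. Examples

### 9.1. Two spins

Let $\mathcal X=\{-1,1\}^2$ with counting measure, and let $\phi=a_1x_1+a_2x_2$ with $a_1,a_2>0$. Take $\Theta=[-1,1]$ and $\theta^*=0$. The spins are independent under $p_\theta$.

For $\gamma\in[0,1]$, let $K_\theta^{(\gamma)}$ always redraw $x_1$, and also redraw $x_2$ with probability $\gamma$. This kernel is a mixture of orthogonal projections, so it is reversible and positive semidefinite. Unless stated otherwise, the sampler is $K^{(\gamma)}_\theta$ and the data are stationary with $P=K_0^{(\gamma)}$.

We have $K_\theta^{(\gamma)}\le4P$ and $\Gamma_\theta\ge a_1^2\operatorname{Var}_\theta(x_1)$. Hence Theorem 3.1 applies, with constants that do not depend on $\gamma$. For $\gamma>0$, Theorem 3.2 applies too. The functions $x_1$ and $x_2$ are eigenfunctions of $T$, with eigenvalues $1$ and $\tau=\gamma/(2-\gamma)$. They are also eigenfunctions of $Z$, with eigenvalues $1$ and $z=(1-(1-\gamma)^m)/\tau$.

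**The efficiency constant is sharp.** Take $a_1^2=z$ and $a_2^2=1/\tau$. Then $J=z+1$, $A=2z$ and $V=z+z^2$. So $JV/A^2=(z+1)^2/(4z)$. As $\gamma\to0$ we have $z\to2m$, and the ratio tends to $(2m+1)^2/(8m)$.

From now on, let $a_1=a_2=1$, so that the mean of $\phi$ under $p_\theta$ is $2\tanh\theta$.

**CD can be arbitrarily better than the MLE.** The asymptotic variance of $\hat\theta_n$ is $(1+1/\tau)/4=1/(2\gamma)$. That of CD-1 is at most $9/8$, since $J=1+\tau\ge1$. For $\gamma=0$ the second spin is frozen and $\hat\theta_n\to\pm\operatorname{artanh}(1/2)$. The MLE is then inconsistent, while CD still has error $O_p(n^{-1/2})$.

**Assumption (B5) cannot be dropped.** Take the data with $\gamma=0$ and the exact sampler $K_\theta^{(1)}$. All the other assumptions hold, with $D=4$. Now $h_n(\theta)=n^{-1}\sum_i\phi(X_i)-2\tanh\theta$. For $\eta<1/4$ and large $n$, the map $\theta\mapsto\theta+\eta h_n(\theta)$ is a strict contraction with fixed point $\hat\theta_n$. The argument of Section 7 gives $\limsup_t|\bar\theta_t-\hat\theta_n|=O(n^{-1/2})$. So CD with the exact sampler is inconsistent.

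**The order $\sqrt{\kappa/n}$ is optimal for all estimators.** Let $1\le k\le n$. Let the stationary data chain be redrawn from $p_\theta$ with probability $1/k$ at each step, and otherwise stay put. By Lemma 4.3(a), we may take $\kappa=2k$, and the other constants do not depend on $k$.

The data are a function of the redraw times and of the fresh draws. The times have a law free of $\theta$, and the expected number of draws is at most $2n/k$. Since $\Lambda''\le2$, the Kullback–Leibler divergence between the data laws at $0$ and at $\theta$ is at most $2n\theta^2/k$. At $\theta=\frac12\sqrt{k/n}$, their total variation distance is therefore at most $1/2$. Under one of these two laws, any estimator has error at least $\frac14\sqrt{k/n}$ with probability at least $1/4$.

### 9.2. A magnet trapped in the wrong phase

Let $N$ be even, $\mathcal X=\{-1,1\}^N$ and $\phi(x)=\sum_jx_j$. Consider the Curie–Weiss model

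$$p_\theta(x)\propto\exp\big(2\phi(x)^2/N+\theta\phi(x)\big),\qquad\Theta=[-1,1],\quad\theta^*=\tfrac12.$$

Learning this type of model from a metastable state by pseudo-likelihood was studied numerically in [9].

Put $q=1/(1+e^{10})$. Let $P$ be any $p_*$-invariant kernel that changes at most one spin per step and flips each spin with probability at least $q/N$. Glauber and Metropolis dynamics both qualify, because one flip changes the log-density by at most $10$. Start the data at the state $x^-$ in which all spins are $-1$.

Run CD-1 with the random-scan Gibbs sampler and $\eta=1/2$. Then (B1)(b) and (B2)–(B5) hold with

$$D=R=2,\qquad\zeta=1,\qquad\kappa=1+1/q,\qquad M=1/p_*(x^-)\le(2e)^N.$$

Moreover, $\lambda_n\ge4q$. Theorem 3.1 gives an absolute constant $C$ such that, with probability at least $1-\delta$,

$$\limsup_{t\to\infty}|\bar\theta_t-\theta^*|\le C\sqrt{\frac{N+\log(1/\delta)}n}.$$

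On the other hand, the law of each $X_i$ is at most $Mp_*$, so

$$\mathbb P(\phi(X_i)=0)\le\frac{p_*(\phi=0)}{p_*(x^-)}\le2^Ne^{-3N/2}\le e^{-4N/5}.$$

The statistic must visit $0$ before it becomes positive. With probability at least $1-ne^{-4N/5}$, all the values $\phi(X_i)$ are therefore negative, which forces $\hat\theta_n<0$. Thus CD reaches any fixed accuracy from $O(N)$ observations, while the MLE has the wrong sign for exponentially many.

## Appendix A: Proof of Lemma 4.1

Under (B4), the probability of any event is at most $M$ times its probability for the stationary chain. We therefore assume stationarity and replace $\delta$ by $\delta/M$ at the end. A random variable $S$ is called $\sigma$-sub-Gaussian if $\mathbb Ee^{sS}\le e^{s^2\sigma^2/2}$ for all real $s$.

### A.1. Concentration without mixing

The first lemma is a discrete-time form of the Feynman–Kac bound of Wu [16] and of the transportation-information method of Guillin, Léonard, Wu and Yao [17].

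To handle non-reversible $P$, we use Berger's power inequality [18]. For a bounded operator $U$ on a complex Hilbert space, the numerical radius $\operatorname{nr}(U)=\sup_{\|h\|=1}|\langle h,Uh\rangle|$ satisfies $\operatorname{nr}(U^k)\le\operatorname{nr}(U)^k$.

**Lemma A.1.** *Suppose that $|g|\le\sigma$ and that, for all bounded $f$,*

$$\Big|\int f^2g\,dp_*\Big|\le\sigma\|f\|_2\,\mathcal E(f)^{1/2}.\tag{A.1}$$

*Then $n^{-1/2}\sum_{i=1}^ng(X_i)$ is $\sigma$-sub-Gaussian.*

*Proof.* By density, (A.1) holds for all real $f\in L^2(p_*)$. Taking $f=1$ shows that $g$ is centred.

Let $Uh=e^{sg/2}P(e^{sg/2}h)$. Since $U$ preserves positivity, $|\langle h,Uh\rangle|\le\langle|h|,U|h|\rangle$. So it suffices to consider $h\ge0$ when bounding $\operatorname{nr}(U)$. Scale $h$ so that $f=e^{sg/2}h$ has $\|f\|_2=1$. Then

$$\langle h,Uh\rangle=\langle f,Pf\rangle=1-\mathcal E(f)\le e^{-\mathcal E(f)}.$$

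By Jensen's inequality and (A.1),

$$\|h\|_2^2=\int e^{-sg}f^2\,dp_*\ge e^{-|s|\sigma\mathcal E(f)^{1/2}}.$$

Hence $\operatorname{nr}(U)\le\sup_{r\ge0}e^{|s|\sigma r-r^2}=e^{s^2\sigma^2/4}$. The power inequality and Hoeffding's lemma now give

$$\mathbb Ee^{s\sum_ig(X_i)}=\langle e^{sg/2},U^{n-1}e^{sg/2}\rangle\le e^{(n-1)s^2\sigma^2/4}\int e^{sg}dp_*\le e^{ns^2\sigma^2/2}.\qquad\square$$

**Definition A.1.** A bounded signed kernel $j(x,dy)$ is a *flow* for $g$ if, for all bounded measurable $F$,

$$\int Fg\,dp_*=\iint(F(x)-F(y))\,p_*(dx)j(x,dy).$$

**Lemma A.2.** *Let $j$ be a flow for $g$. Suppose that $|g(x)|\le\beta$ and $|j|(x,\mathcal X)\le\beta$ for all $x$, and that*

$$\iint(f(x)-f(y))^2\,p_*(dx)|j|(x,dy)\le\beta'\mathcal E(f)$$

*for all bounded $f$. Then $n^{-1/2}\sum_ig(X_i)$ is $\max(\beta,3\sqrt{\beta\beta'})$-sub-Gaussian.*

*Proof.* Let $\|f\|_2=1$. Take $F=f^2$ and use

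$$|f(x)^2-f(y)^2|\le2|f(x)|\,|f(x)-f(y)|+(f(x)-f(y))^2.$$

The Cauchy–Schwarz inequality gives

$$\Big|\int f^2g\,dp_*\Big|\le2\sqrt{\beta\beta'\mathcal E(f)}+\beta'\mathcal E(f).$$

If $\beta'\mathcal E(f)\le\beta$, the right side is at most $3\sqrt{\beta\beta'\mathcal E(f)}$. Otherwise, the left side is at most $\beta\le\sqrt{\beta\beta'\mathcal E(f)}$. So Lemma A.1 applies. □

### A.2. Flows for the constraints

Let $z=(\theta,v)$ range over $\Theta\times S^{d-1}$, and put

$$b=2\omega^2D,\qquad\ell=D+m\zeta,\qquad\varrho(z,z')=\min\big(2,\ \ell\|\theta-\theta'\|+\|v-v'\|\big).$$

We construct functions $g_z$ with flows $j_z$ such that, for all $x$,

$$|g_z(x)|\le b,\qquad|j_z|(x,dy)\le b\min(1,e^{-w})\,Q_\theta(x,dy),\tag{A.2}$$

$$|g_z(x)-g_{z'}(x)|\le b\varrho(z,z'),\qquad|j_z-j_{z'}|(x,\mathcal X)\le b\varrho(z,z').\tag{A.3}$$

Once (A.2) holds, it suffices to check (A.3) without the truncation at 2.

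*Case (b).* Let

$$j_z(x,dy)=\frac{v\cdot\Delta}{1+e^w}\,Q_\theta(x,dy),\qquad g_z(x)=2j_z(x,\mathcal X).$$

The factor $1/(1+e^w)$ is Barker's acceptance probability [19] for the proposal $Q_\theta$ and the target $p_*$. With $\rho=dp_*/dp_\theta$, the measure

$$\frac{p_*(dx)Q_\theta(x,dy)}{1+e^w}=\frac{\rho(x)\rho(y)}{\rho(x)+\rho(y)}\,p_\theta(dx)Q_\theta(x,dy)$$

is symmetric. Hence $p_*(dx)j_z(x,dy)$ is antisymmetric, and $j_z$ is a flow for $g_z$.

The weight $v\cdot\Delta/(1+e^w)$ is bounded in absolute value by $D\min(1,e^{-w})$. It is $D$-Lipschitz in $v$ and $D^2/4$-Lipschitz in $\theta$. With (B3) for $Q_\theta$, this gives (A.2) and (A.3). The sample mean of $g_z$ is $v\cdot G_n(\theta)$.

*Case (a).* For a probability measure $\nu$ on $[0,1]$, let

$$H_z(y)=v\cdot\phi(y)\int e^{-s\,u\cdot\phi(y)}\nu(ds),$$

$$g_z=e^{u\cdot\phi}(Q_\theta H_z-H_z),\qquad j_z(x,dy)=e^{u\cdot\phi(x)}H_z(y)\,Q_\theta(x,dy).$$

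Invariance of $p_\theta$ gives

$$\iint(F(x)-F(y))H_z(y)\,p_\theta(dx)Q_\theta(x,dy)=\int F\,(Q_\theta H_z-H_z)\,dp_\theta.$$

Since $e^{u\cdot\phi}p_*$ is a constant multiple of $p_\theta$, it follows that $j_z$ is a flow for $g_z$.

We have $\|\phi(x)-s\phi(y)\|\le D$. So the weight $e^{u\cdot\phi(x)}H_z(y)$ is bounded by $\omega D/2$. It is $\omega D/2$-Lipschitz in $v$ and $\omega D^2/2$-Lipschitz in $\theta$. Also $\min(1,e^{-w})\ge1/\omega$. With (B3) for $Q_\theta$, these bounds give (A.2) and (A.3).

We use two choices of $\nu$.

* For the point mass at 1, the sample mean of $g_z$ is $v\cdot\hat E_\theta[e^{-w}\phi(y)-\phi(x)]$.
* For Lebesgue measure, with $u\ne0$ and $v=u/\|u\|$, it is $\hat E_\theta[1-e^{-w}]/\|u\|$.

At $u=0$ the first constraint in (4.1) is trivial.

### A.3. Uniformity in the parameter

We use two standard forms of Dudley's bound. Let $S_z$ be a continuous process such that $S_z-S_{z'}$ is $\sigma\,\mathsf d(z,z')$-sub-Gaussian for a metric $\mathsf d$. Let $\mathcal N(\epsilon)$ be the covering number for $\mathsf d$. For a universal constant $C$ and every $s\ge0$, with probability at least $1-2e^{-s^2}$,

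$$\sup_{z,z'}|S_z-S_{z'}|\le C\sigma\Big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+s\operatorname{diam}(\mathsf d)\Big)\tag{A.4}$$

[20, Theorem 8.1.6]. Moreover, by [21, Corollary 2.2.8],

$$\mathbb E\sup_{\mathsf d(z,z')\le r}|S_z-S_{z'}|\le C\sigma\int_0^r\sqrt{\log\mathcal N(\epsilon/2)}\,d\epsilon.\tag{A.5}$$

*Proof of Lemma 4.1.* For each family in Section A.2, put $S_z=n^{-1/2}\sum_ig_z(X_i)$. This process is continuous by (A.3).

By (A.2), (A.3) and (B5), Lemma A.2 applies to $g_z$ with $(\beta,\beta')=(b,2b\kappa)$. It applies to $g_z-g_{z'}$, with flow $j_z-j_{z'}$, for $(\beta,\beta')=(b\varrho(z,z'),4b\kappa)$. Put $\sigma=6b\sqrt\kappa$ and $\mathsf d=\sqrt\varrho$. Then $S_z$ is $\sigma$-sub-Gaussian, and $S_z-S_{z'}$ is $\sigma\,\mathsf d(z,z')$-sub-Gaussian.

The metric $\mathsf d$ has diameter at most $\sqrt2$, and

$$\mathcal N(\epsilon)\le(1+4\ell R/\epsilon^2)^d(1+4/\epsilon^2)^d.$$

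So the integral in (A.4) is at most a universal multiple of $\sqrt{d\log(e+\ell R)}$. Combine (A.4) with the tail bound at one fixed $z$. With probability at least $1-4e^{-s^2}$,

$$\sup_z|S_z|\le C'\omega^2D\sqrt\kappa\,\Big(\sqrt{d\log(e+\ell R)}+s\Big),$$

where $C'$ is universal. There are at most two families, so taking $s^2=\log(8M/\delta)$ proves the lemma. □

**Lemma A.3.** *Under (B1)(b) and (B2)–(B5),*

$$\sup_{\|u\|\le n^{-1/4}}\|G_n(\theta)-G_n(\theta^*)\|=o_p(n^{-1/2}).$$

*Proof.* After multiplication by $\sqrt n$, the left side is at most the supremum in (A.5) with $r=\ell^{1/2}n^{-1/8}$. Neither $\sigma$ nor $\mathcal N$ depends on $n$, and the entropy integral converges. So the bound in (A.5) tends to 0. □
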